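# A Midpoint Decomposition Algorithm for Stochastic Linear Programs with Many Recourse Constraints and Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic linear programs with $n$ bounded first-stage variables and $L$ constraints on expected recourse costs. Recourse is relatively complete, and only the right-hand sides are random, with log-concave distributions. Our algorithm attains accuracy $\epsilon$ in the objective and in every constraint with high probability. Up to logarithmic factors, it solves an expected $L\sigma^2/\epsilon^2+n\sigma/\epsilon+nL$ subproblems, where $\sigma\ge\epsilon$ is a known bound on the noise. The term in $\epsilon^{-2}$ is the cost of checking a single decision and does not involve $n$. For small $\epsilon/\sigma$, the first two terms are necessary for any method that learns the distributions by sampling.

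## 1. INTRODUCTION

A recourse constraint limits the expected cost of the corrective action that follows a first-stage decision. Budgets on operating cost, shortage and downside risk are of this kind. Yakowitz [1] extended stochastic decomposition [2] to programs with one such constraint and found the detection of feasibility to be central to termination. That paper closes by proposing a model with several:

$$
\text{(P)}\qquad
\begin{aligned}
f^*=\min\ \ &F_0(x)=cx+E[Q_0(x,\tilde\omega_0)]\\
\text{s.t.}\ \ &F_i(x)=E[Q_i(x,\tilde\omega_i)]\le b_i,\quad i=1,\dots,L,\qquad x\in X,
\end{aligned}
$$

where

$$Q_i(x,\omega)=\min\{q_iy:\ W_iy=\omega-T_ix,\ y\ge0\}.$$

Here $X\subset R^n$ is a polytope, $L\ge1$, and $f^*=+\infty$ if (P) is infeasible. One *subproblem* is the linear program for one $i$, one $x$ and one observation $\omega$. A point $x\in X$ is an *$\epsilon$-solution* if $F_0(x)\le f^*+\epsilon$ and $F_i(x)\le b_i+\epsilon$ for $i=1,\dots,L$.

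If the recourse costs fluctuate on the scale $\sigma$, then estimating all the constraints at one given point takes about $L\sigma^2/\epsilon^2$ subproblems. We ask how much more it costs to find the best point.

In the existing bounds, the search itself has a cost of order $\epsilon^{-2}$. Sample average approximation is guaranteed to succeed with about $n\sigma^2/\epsilon^2$ observations of each subproblem ([3], [4]). Stochastic approximation [5] replaces $n\sigma^2$ by the squared product of the diameter of $X$ and a subgradient bound. Adaptive sampling of several distributions makes the dependence on $L$ additive [6], and stochastic cutting-plane methods use about $n$ cuts at a cost of order $\epsilon^{-2}$ each [7]. Without expectation constraints, a sample bound of the form $\epsilon^{-2}+n/\epsilon$ is known for Lipschitz problems on a Euclidean ball [8], and log-concave demand is known to improve the bounds for the newsvendor [9].

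We show that for log-concave right-hand sides the search is of lower order, for any number of constraints. Under the assumptions of Section 2, and for $\epsilon\le\sigma$, an $\epsilon$-solution is found with probability $1-\alpha$ after an expected

$$
O\Big(L\frac{\sigma^2}{\epsilon^2}\ln\frac{2L}{\alpha}\Big)+\tilde O\Big((n+L)\frac\sigma\epsilon+nL\Big)\tag{1.1}
$$

subproblems. The first constant is absolute, and $\tilde O$ hides logarithmic factors. No Slater point, multiplier bound or growth condition is required. To our knowledge, no earlier bound for (P) has a coefficient of $\epsilon^{-2}$ that is free of both $n$ and the size of $X$. The bounds of [5] and [6] need no log-concavity and can be smaller at coarse accuracy.

The method draws on several earlier ideas. The variance inequality of Lemma 4.2 is of the type proved for optimal transport potentials by Delalande and Mérigot [10]; see [11, Theorem 2.1], and [12], [13] for recent sharp stability estimates. We prove the form that we need. Accurate evaluation at a reference point is familiar from variance reduction [14], the use of curvature along a segment to offset sampling error from aggregation [15], and the reweighting of violated constraints from [16] and [17]. Our contribution is a midpoint step that controls all constraints at once, together with a rule for choosing which constraint to sample, and the resulting bound (1.1).

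Sections 2 and 3 develop and state the algorithm. Section 4 proves (1.1), Section 5 concerns termination at a feasible point, and Section 6 gives lower bounds.

## 2. DESCRIPTION OF THE METHOD

The following assumptions are made for $i=0,\dots,L$. The bounds $\sigma$ and $M$ are known. The distributions are accessed only through independent observations.

**A1.** $X$ is a polytope with nonempty interior. The dual region $\{\pi:\pi W_i\le q_i\}$ has a nonempty set $V_i$ of vertices, and $Q_i(x,\tilde\omega_i)$ is almost surely finite for each $x\in X$.

**A2.** $\tilde\omega_i=\mu_i+S_i\xi_i$ for a fixed vector $\mu_i$ and matrix $S_i$, with $|\pi S_i|\le\sigma$ for all $\pi\in V_i$. The vector $\xi_i$ has a log-concave density and satisfies the Poincaré inequality

$$\operatorname{Var}\phi(\xi_i)\le E|\nabla\phi(\xi_i)|^2\tag{2.1}$$

for all locally Lipschitz, square-integrable $\phi$.

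**A3.** For $x,x'\in X$ and $\pi\in V_i$, we have $|\pi T_i(x-x')|\le M$ if $i\ge1$, and $|(c-\pi T_0)(x-x')|\le M$ if $i=0$.

Every log-concave distribution satisfies A2 for some $\sigma$. Let $\sigma_0$ be the largest standard deviation of $\pi\tilde\omega_i$ over all $i$ and $\pi\in V_i$. One may take $\sigma=\sigma_0$ for normal distributions, and $\sigma=\sqrt{12}\,\sigma_0$ for independent log-concave components [18]. For general log-concave distributions with at most $r$ rows, $\sigma=O(\sqrt{\ln(r+1)})\,\sigma_0$ suffices [19]. The matrix $S_i$ may be singular, so deterministic rows are allowed.

By duality, $Q_i(x,\omega)=\max_{\pi\in V_i}\pi(\omega-T_ix)$ almost surely, and we use this formula as the definition everywhere. From now on $cx$ is included in $Q_0$. Each $Q_i$ is then jointly convex in $(x,\xi_i)$ and $\sigma$-Lipschitz in $\xi_i$. An optimal dual vertex supplies a subgradient in $x$.

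The method keeps an incumbent $\bar x$, and only at incumbents are constraint values estimated accurately. A candidate $z$ is compared with $\bar x$ on a small common sample. The variance of this comparison turns out to be at most a multiple of $\sigma J_i(\bar x,z)$, where

$$J_i(x,z)=F_i(x)+F_i(z)-2F_i\big(\tfrac12(x+z)\big)\ge0.$$

The same quantity measures what convexity gains when the step is stopped halfway. Thus, if a step is acceptable on the sample, half of it is nearly acceptable in truth. If a step is acceptable in truth, half of it is nearly acceptable on the sample. With $B$ observations, both errors are of order $\sigma/B$ rather than $\sigma/\sqrt B$. Two halvings leave a quarter of the desired improvement, which is enough for geometric convergence.

To be specific, fix $\bar x$, a vector $a=(a_0,\dots,a_L)$ of desired changes with all $a_i\ge-M$, a tolerance $\tau>0$, and a risk $\beta\in(0,1)$. Call $a$ *attainable* if some $x\in X$ satisfies $F_i(x)-F_i(\bar x)\le a_i$ for all $i$. We seek $x^+\in X$ such that

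$$F_i(x^+)-F_i(\bar x)\le\tfrac14a_i+\tau,\qquad i=0,\dots,L.\tag{2.2}$$

Put $\ell=L+1$ and

$$
\begin{aligned}
K&=\lceil3n\ln(1+3M/\tau)\rceil,& h&=2\ln\big(10^4\ell K(1+\sigma/\tau)/\beta\big),\\
\Lambda&=\tau+240\sigma h,& R&=\lceil8h(\ell+K)\Lambda/\tau\rceil.
\end{aligned}\tag{2.3}
$$

The operation $\mathrm{Test}(i,z,v)$ draws $B=\lceil\Lambda/v\rceil$ new observations of $\tilde\omega_i$ and solves subproblem $i$ at $z$ and at $\bar x$ for each of them. Let $\hat F$ be the sample average of $Q_i$, and let $g\in\partial\hat F(z)$ be the average of the subgradients found at $z$. The test *rejects* if

$$\hat F(z)-\hat F(\bar x)>\tfrac12a_i+2v.\tag{2.4}$$

A rejection produces the cut $g(x-z)\le0$.

Testing every candidate accurately against every constraint would cost about $nL\sigma/\tau$ subproblems. We instead choose one constraint at random, with weight equal to one plus the number of cuts it has produced. The precision $v$ is also random, so that expensive tests are rare. An individual candidate may then violate some constraints, but the average candidate will not.

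## 3. THE MIDPOINT DECOMPOSITION ALGORITHM

We state the procedure that produces $x^+$ first, and then the algorithm that calls it.

**Procedure.** Improve$(\bar x,a,\tau,\beta)$

**Step 0.** (Initialize) Set $Y\leftarrow X$, $t\leftarrow0$, and $k_i\leftarrow0$ for $i=0,\dots,L$.

**Step 1.** (Choose a candidate) Let $z$ be the center of gravity of $Y$.

**Step 2.** (Screen) If $M>\Lambda$, run $\mathrm{Test}(i,z,\Lambda)$ for $i=0,\dots,L$. At the first rejection, go to Step 4.

**Step 3.** (Sample the constraints) While $t<R$, do the following.

(a) Set $t\leftarrow t+1$ and $z_t\leftarrow z$.

(b) Draw $i$ with probability $(1+k_i)/(\ell+\sum_jk_j)$. Independently, draw $U$ uniformly from $(0,1)$.

(c) Run $\mathrm{Test}(i,z,\max\{\tau/3,\Lambda U\})$. If it rejects, go to Step 4.

When the loop ends, return $x^+=\frac12\bar x+\frac1{2R}\sum_{t=1}^Rz_t$.

**Step 4.** (Add a cut) With $i$ and $g$ from the rejecting test, set $Y\leftarrow\{x\in Y:g(x-z)\le0\}$ and $k_i\leftarrow k_i+1$. If $\sum_jk_j=K$, report failure. Otherwise go to Step 1.

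**Algorithm.** Midpoint Decomposition

**Step 0.** (Initialize) Take $0<\epsilon\le\min\{\sigma,M\}$, $\alpha\in(0,1)$ and any $\bar x\in X$. Put $\delta_s=(8/7)^s\epsilon$, and let $s$ be the least integer with $\delta_s\ge2M$.

**Step 1.** (Evaluate the incumbent) Set

$$\tau=\delta_s/12,\qquad\alpha_s=2^{-s}\alpha,\qquad\nu=1+\lceil\log_2(1+2M/\tau)\rceil,\qquad\beta=\alpha_s/(2\nu).$$

For $i=1,\dots,L$, let $\bar F_i$ be the average of $Q_i(\bar x,\cdot)$ over

$$N_s=\lceil(1+8\sigma^2/\tau^2)\ln(4L/\alpha_s)\rceil$$

new observations, and set $a_i=b_i-\bar F_i+\tau$.

**Step 2.** (Check for infeasibility) If some $a_i<-M$, stop and report that (P) is infeasible. Otherwise call Improve with $a_0=M$. If it fails, stop with the same report.

**Step 3.** (Set the objective target) Start with $[a^-,a^+]=[-M,M]$. While $a^+-a^->\tau$, call Improve with $a_0=\frac12(a^-+a^+)$. Set $a^+\leftarrow a_0$ if it returns a point, and $a^-\leftarrow a_0$ if it fails.

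**Step 4.** (Replace the incumbent) Let $\bar x$ be the point returned by the call with $a_0=a^+$. Set $s\leftarrow s-1$. If $s=0$, return $\bar x$. Otherwise go to Step 1.

We call one pass through Steps 1–4 a *stage*. A stage makes at most $\nu$ calls to Improve. Each call holds at most $K$ cuts and discards them when it ends. Since $\sigma$ and $M$ are only upper bounds, they can be increased to meet the condition in Step 0.

Only one property of the center of gravity is used: a halfspace with $z$ on its boundary contains at most $0.7$ of the volume of $Y$. Grünbaum's theorem [20] gives the fraction $1-1/e$. An adequate approximate center can be found with high probability by a random walk [21], without solving any subproblem.

## 4. CONVERGENCE ANALYSIS

Assumptions A1–A3 are in force throughout. The first three lemmas concern one index $i$, which is suppressed. We begin with two consequences of (2.1), the second of which is close to estimates in [22].

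**Lemma 4.1.** *Let $A$ be a $\kappa$-Lipschitz function of $\xi$.*

*(a) If $A\ge0$, then $\operatorname{Var}A\le\frac32\kappa\,EA$.*

*(b) If $|\lambda|\kappa\le1$, then $E\exp(\lambda(A-EA))\le\exp(2\lambda^2\operatorname{Var}A)$.*

**Proof.** All moments are finite by log-concavity.

(a) Write $m_k=EA^k$. Inequality (2.1) for $A^{3/2}$ and the Cauchy–Schwarz inequality give

$$m_3\le m_{3/2}^2+\tfrac94\kappa^2m_1\le m_1m_2+\tfrac94\kappa^2m_1.$$

Since $m_2^2\le m_1m_3$, we obtain $(\operatorname{Var}A)^2\le m_2(m_2-m_1^2)\le\frac94\kappa^2m_1^2$.

(b) Assume $EA=0$ and write $m_k=E|A|^k$. By (2.1), $m_2\le\kappa^2$. For even $k\ge4$, apply (2.1) to $|A|^{k/2}$ and use $m_{k/2}^2\le m_2m_{k-2}$. This gives

$$m_k\le(1+k^2/4)\kappa^2m_{k-2}\le\tfrac12k(k-1)\kappa^2m_{k-2}.$$

Summing the resulting geometric series yields $E\cosh(\lambda A)\le1+\lambda^2m_2$. Since $Ee^{-\lambda A}\ge1$, it follows that $Ee^{\lambda A}\le1+2\lambda^2m_2$. ∎

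The next lemma is the only place where log-concavity is essential.

**Lemma 4.2.** *For all $x,z\in X$,*

$$\operatorname{Var}[Q(z,\tilde\omega)-Q(x,\tilde\omega)]\le60\,\sigma J(x,z).\tag{4.1}$$

**Proof.** Let $G(t,\xi)=Q(x+t(z-x),\mu+S\xi)$ and $\bar G(t)=EG(t,\xi)$. We first make two approximations.

Replace the maximum defining $G$ by $\rho\ln\sum\exp(\cdot/\rho)$. The new function is smooth and jointly convex, has bounded first and second derivatives, and is $\sigma$-Lipschitz in $\xi$. It converges uniformly as $\rho\to0$.

Replace $\xi$ by $(\xi+r\zeta)/\sqrt{1+r^2}$, where $\zeta$ is an independent standard normal vector. This preserves log-concavity. It also preserves (2.1), because Poincaré constants are subadditive under convolution. The new vector converges to $\xi$ in mean square as $r\to0$.

Both sides of (4.1) pass to these limits. We may therefore assume that $G$ is smooth and that $\xi$ has density $e^{-\psi}$, with $\psi$ finite, smooth and convex.

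Let $\nabla$ act on $\xi$, let $\|\cdot\|$ denote the $L^2$ norm, and put $\mathcal L\phi=\Delta\phi-\nabla\psi\cdot\nabla\phi$. For smooth, compactly supported $\phi$ we have the standard identities

$$E[f\mathcal L\phi]=-E[\nabla f\cdot\nabla\phi],\qquad\|\mathcal L\phi\|^2=E|\nabla^2\phi|_{HS}^2+E[\nabla\phi^T\nabla^2\psi\,\nabla\phi].$$

Moreover, the functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2$; see [23].

The second identity gives $\|\nabla^2\phi\|\le\|\mathcal L\phi\|$. The first, with (2.1), gives

$$\|\nabla\phi\|^2=-E[(\phi-E\phi)\mathcal L\phi]\le\|\nabla\phi\|\,\|\mathcal L\phi\|,$$

so $\|\nabla\phi\|\le\|\mathcal L\phi\|$. For fixed $t$, integration by parts now yields

$$
\begin{aligned}
E[\nabla\phi^T\nabla^2G\,\nabla\phi]&=E[\nabla\phi\cdot\nabla(\nabla G\cdot\nabla\phi)]-E[\nabla G^T\nabla^2\phi\,\nabla\phi]\\
&=-E[\mathcal L\phi\;\nabla G\cdot\nabla\phi]-E[\nabla G^T\nabla^2\phi\,\nabla\phi]\le2\sigma\|\mathcal L\phi\|^2.
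\end{aligned}
$$

The Hessian of $G$ in $(t,\xi)$ is positive semidefinite, so

$$(\nabla\partial_tG\cdot\nabla\phi)^2\le\partial_t^2G\cdot\nabla\phi^T\nabla^2G\,\nabla\phi.$$

Hence $(E[\partial_tG\,\mathcal L\phi])^2\le2\sigma\bar G''(t)\|\mathcal L\phi\|^2$. By density,

$$\operatorname{Var}\partial_tG\le2\sigma\bar G''(t).\tag{4.2}$$

Let $G_j=G(j/3,\xi)$ for $j=0,\dots,3$, and put

$$A=G_0-2G_1+G_2,\qquad A'=G_1-2G_2+G_3.$$

These two functions are nonnegative and $4\sigma$-Lipschitz. Convexity of $\bar G$ gives $E[A+A']\le J$, where $J=J(x,z)$. By (4.2) and convexity,

$$\operatorname{Var}(G_2-G_1)\le\tfrac13\int_{1/3}^{2/3}\operatorname{Var}\partial_tG\,dt\le\tfrac23\sigma\big[\bar G'(\tfrac23)-\bar G'(\tfrac13)\big]\le2\sigma E[A+A']\le2\sigma J.$$

By Lemma 4.1(a), the standard deviations of $A$ and $A'$ sum to at most $\sqrt{12\sigma J}$. Since $G_3-G_0=3(G_2-G_1)+A'-A$, its variance is at most $(\sqrt{18}+\sqrt{12})^2\sigma J\le60\sigma J$. ∎

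We can now make precise the two statements about half steps in Section 2.

**Lemma 4.3.** *Let $x,z\in X$ and $m=\frac12(x+z)$, and let $\hat F$ be the average of $Q$ over $B$ independent observations. For $v>0$, each of the events*

$$\hat F(z)-\hat F(x)<2[F(m)-F(x)]-v,\tag{4.3a}$$

$$\hat F(m)-\hat F(x)>\tfrac12[F(z)-F(x)]+v\tag{4.3b}$$

*has probability at most $\exp(-Bv/(240\sigma))$.*

**Proof.** Put $\eta=1/(240\sigma)$, $J=J(x,z)$ and $D=Q(z,\tilde\omega)-Q(x,\tilde\omega)$. The function $D$ is $2\sigma$-Lipschitz in $\xi$, so Lemmas 4.1(b) and 4.2 give

$$E\exp(\pm\eta(D-ED))\le\exp(\eta J/2).\tag{4.4}$$

Since $2[F(m)-F(x)]=ED-J$, the variable $\exp(\eta\{2[F(m)-F(x)]-D\})$ has mean at most one. Markov's inequality for the product of $B$ independent copies proves the bound for (4.3a).

Next let $D'=Q(m,\tilde\omega)-Q(x,\tilde\omega)$. Then $\frac12[F(z)-F(x)]=ED'+J/2$. Convexity gives

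$$J-J(x,m)=F(z)-3F(m)+2F\big(\tfrac12(x+m)\big)\ge0.$$

By (4.4) for the pair $(x,m)$, the variable $\exp(\eta\{D'-\frac12[F(z)-F(x)]\})$ therefore has mean at most one. The bound for (4.3b) follows in the same way. ∎

**Lemma 4.4.** *With probability at least $1-\beta$, both of the following hold for a call to Improve.*

*(a) If a point $x^+$ is returned, it satisfies (2.2).*

*(b) If $a$ is attainable, a point is returned.*

*The expected number of subproblems is $O\big(\ell K+h^3(\ell+K)(1+\sigma/\tau)\big)$. The term $\ell K$ is absent if $M\le\sigma$.*

**Proof.** Every test uses new observations and has $Bv\ge240\sigma h$. Conditionally on the past, Lemma 4.3 thus applies with the bound $e^{-h}$. There are at most $K$ candidates, $\ell K$ screening tests and $R$ other tests.

(a) Define

$$u_i(z)=F_i\big(\tfrac12(\bar x+z)\big)-F_i(\bar x)-\tfrac14a_i.$$

Comparing (2.4) with (4.3a), we find that

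$$u_i(z)>\tfrac32v\quad\Longrightarrow\quad P\{\mathrm{Test}(i,z,v)\text{ rejects}\}\ge1-e^{-h}\ge\tfrac34.\tag{4.5}$$

Hence, except with probability $\ell Ke^{-h}$, every candidate that reaches Step 3 satisfies

$$u_i(z)\le\tfrac32\Lambda\quad\text{for all }i.\tag{4.6}$$

If screening is skipped, (4.6) is automatic, since A3 and $a_i\ge-M$ give $u_i\le\frac34M\le\Lambda$.

Fix $i$. Let $p_t=u_i(z_t)$ if $\tau/2<u_i(z_t)\le\frac32\Lambda$, and let $p_t=0$ otherwise or if the call has already ended. This quantity is determined before the draws of test $t$.

Suppose $p_t>0$. The index $i$ is drawn with probability at least $(1+k_i)/(\ell+K)$. The event $v<\frac23p_t$ has probability $2p_t/(3\Lambda)$. By (4.5), test $t$ therefore increases $k_i$ with conditional probability at least

$$\frac{1+k_i}{\ell+K}\cdot\frac{p_t}{2\Lambda}.$$

Such an increase multiplies $1/(1+k_i)$ by $1-1/(2+k_i)$, and $k_i$ never decreases. Since $(1+k_i)/(2+k_i)\ge\frac12$, the process

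$$Z_t=\frac1{1+k_i}\exp\Big(\frac{p_1+\dots+p_t}{4\Lambda(\ell+K)}\Big),$$

with $k_i$ read after test $t$, is a supermartingale with $Z_0=1$.

We always have $k_i\le K$. By Markov's inequality, except with probability $(K+1)e^{-h}$,

$$p_1+\dots+p_R\le4h\Lambda(\ell+K)\le R\tau/2.$$

Suppose that this holds for every $i$, that (4.6) holds, and that a point is returned. Then $u_i(z_t)\le p_t+\tau/2$ for all $t$. The point $x^+$ is the average of the midpoints $\frac12(\bar x+z_t)$, so convexity gives

$$F_i(x^+)-F_i(\bar x)-\tfrac14a_i\le\frac1R\sum_{t=1}^Ru_i(z_t)\le\tau.$$

(b) Fix a point $x^\circ$ that attains $a$, and put $x'=\frac12(\bar x+x^\circ)$. By (4.3b), except with probability $(\ell K+R)e^{-h}$, the sample function of every test satisfies

$$\hat F(x')-\hat F(\bar x)\le\tfrac12a_i+v.$$

Each rejection then gives

$$g(x'-z)\le\hat F(x')-\hat F(z)<-v\le-\tau/3.$$

In particular $g\ne0$. Let $\rho=\tau/(\tau+3M)$. By A3, every point $x$ of $x'+\rho(X-x')$ satisfies $g(x-x')\le\rho M\le\tau/3$, so this set is never cut off. Its volume is $\rho^n\operatorname{vol}X$.

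After $K$ cuts, however, we would have

$$\operatorname{vol}Y\le0.7^K\operatorname{vol}X<e^{-K/3}\operatorname{vol}X\le\rho^n\operatorname{vol}X.$$

Thus the procedure does not fail.

The exceptional probabilities in (a) and (b) sum to at most $(4\ell K+R)e^{-h}$. By (2.3), and since $h^2\le2.2e^{h/2}$, this is at most

$$3845\,h^2\ell K(1+\sigma/\tau)e^{-h}\le10^4\ell K(1+\sigma/\tau)e^{-h/2}=\beta.$$

Finally, screening solves at most $2\ell K$ subproblems and is skipped if $M\le\sigma$. A test in Step 3 has expected sample size at most

$$1+E\min\{3\Lambda/\tau,\,1/U\}=2+\ln(3\Lambda/\tau)=O(h).$$

Multiplying by $2R$ completes the count. ∎

Let $\Gamma=\ln\big(4nL(M+\sigma)/(\epsilon\alpha)\big)$. The main result can now be stated.

**Theorem 4.1.** *Assume A1–A3, $0<\epsilon\le\min\{\sigma,M\}$ and $0<\alpha<1$. With probability at least $1-\alpha$, the Midpoint Decomposition Algorithm either returns an $\epsilon$-solution of (P) or correctly reports that (P) is infeasible. The expected number of subproblems is at most*

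$$C\Big[L\frac{\sigma^2}{\epsilon^2}\ln\frac{2L}\alpha+\Gamma^6(n+L)\frac\sigma\epsilon+\Gamma^3nL\Big],\tag{4.7}$$

*where $C$ is an absolute constant. The last term may be omitted if $M\le\sigma$.*

**Proof.** Consider stage $s$, conditionally on the earlier stages. By (2.1), $\operatorname{Var}Q_i(\bar x,\tilde\omega_i)\le\sigma^2$. Lemma 4.1(b) with $\lambda=\min\{\tau/(4\sigma^2),1/\sigma\}$ gives

$$P\{|\bar F_i-F_i(\bar x)|>\tau\}\le2\exp\big(-N_s\min\{\tau^2/(8\sigma^2),2\}\big)\le\alpha_s/(2L).$$

There are at most $\nu$ calls to Improve. Thus, except with probability $\alpha_s$, the conclusions of Lemma 4.4 hold in every call, and

$$b_i-F_i(\bar x)\le a_i\le b_i-F_i(\bar x)+2\tau,\qquad i=1,\dots,L.\tag{4.8}$$

Since $\sum_s\alpha_s\le\alpha$, we may assume this at every stage.

Suppose (P) is feasible, and put $a^*=f^*-F_0(\bar x)\in[-M,M]$. By (4.8), an optimal solution of (P) attains $a$ whenever $a_0\ge a^*$. In particular, $a_i\ge-M$ for all $i\ge1$, and Step 2 does not stop. A report of infeasibility is therefore correct.

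Step 3 maintains $a^-\le a^*$ and so ends with $a^+\le a^*+\tau$. By (2.2), the new incumbent satisfies

$$F_0(x^+)-f^*\le\tfrac34[F_0(\bar x)-f^*]+\tfrac54\tau.$$

Whether or not (P) is feasible, (2.2) and (4.8) show that a completed stage gives

$$F_i(x^+)-b_i\le\tfrac34[F_i(\bar x)-b_i]+\tfrac32\tau,\qquad i=1,\dots,L.$$

Now $\frac34\delta_s+\frac32\tau=\delta_{s-1}$. Hence a $\delta_s$-solution is replaced by a $\delta_{s-1}$-solution.

If the first stage passes Step 2, then $F_i(\bar x)-b_i\le M+2\tau\le\delta_s$ by (4.8). Also $F_0(\bar x)\le f^*+M$. The initial incumbent is thus a $\delta_s$-solution, and by induction the final one is an $\epsilon$-solution.

It remains to count the subproblems. There are $O(\Gamma)$ stages, and the $\delta_s$ are geometric. Therefore

$$\sum_sN_s=O\Big(\frac{\sigma^2}{\epsilon^2}\ln\frac{2L}\alpha+\Gamma^2\Big),$$

and Step 1 solves $L$ times this many subproblems. There are $O(\Gamma^2)$ calls to Improve, each with $h=O(\Gamma)$, $K=O(n\Gamma)$ and $\tau\ge\epsilon/12$. Lemma 4.4 and $\epsilon\le\sigma$ give (4.7). ∎

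In many applications one observation reveals all the vectors $\tilde\omega_0,\dots,\tilde\omega_L$, and the subproblems can be solved in parallel. The number of observations is then the relevant cost, and $L$ enters it only logarithmically.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, suppose that independent copies of $(\tilde\omega_0,\dots,\tilde\omega_L)$ are observed, with arbitrary dependence among the components. A variant of the algorithm has the same guarantee and uses at most*

$$C\Big[\frac{\sigma^2}{\epsilon^2}\ln\frac{2L}\alpha+\Gamma^4n\frac\sigma\epsilon\Big]$$

*joint observations. It solves each subproblem at most twice per observation.*

**Proof.** In Step 1 of the algorithm, use the same $N_s$ observations for all $i$. Replace Steps 2 and 3 of Improve as follows. Run $\mathrm{Test}(i,z,2\tau/3)$ for all $i$ on one common new sample. If some test rejects, go to Step 4 with that test. Otherwise return $\frac12(\bar x+z)$.

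By (4.5), a returned point satisfies (2.2) except with probability $\ell Ke^{-h}$. The proof of Lemma 4.4(b) applies with at most $\ell K$ tests. Only union bounds over $i$ are used, so dependence is immaterial, and the total risk is at most $2\ell Ke^{-h}\le\beta$.

A call uses at most $K\lceil3\Lambda/(2\tau)\rceil=O(n\Gamma^2\sigma/\epsilon)$ observations. The rest of the proof of Theorem 4.1 is unchanged. ∎

## 5. TERMINATION CRITERIA

The criteria in [1] are heuristic and include a $t$ test on the observations that produced the incumbent. Here the number of stages is fixed in advance, and Theorem 4.1 already certifies the final point. If no violation at all can be tolerated, it is enough to tighten the budgets.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, suppose some $x^\circ\in X$ satisfies $F_i(x^\circ)\le b_i-\kappa$ for $i=1,\dots,L$, where $\kappa\ge\epsilon$. Run the algorithm with budgets $b_i-\epsilon$. With probability at least $1-\alpha$, it returns a point that is feasible for (P) and has objective value at most $f^*+\epsilon(1+M/\kappa)$. The bound (4.7) is unchanged, and $x^\circ$ and $\kappa$ need not be known.*

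**Proof.** Let $x^*$ solve (P). The point $x^*+(\epsilon/\kappa)(x^\circ-x^*)$ meets the tightened budgets and has objective value at most $f^*+\epsilon M/\kappa$. Apply Theorem 4.1. ∎

## 6. WORST-CASE TEST PROBLEMS

We now consider arbitrary methods that know all the data except the distributions. Such a method draws observations of the $\tilde\omega_i$ adaptively and may do unlimited computation. A lower bound on its observations is also a lower bound on its subproblems if it solves at least one subproblem per observation.

We use the standard change-of-measure inequality [24]. Suppose two instances differ only in the distributions $P_i$ and $P_i'$, and let $N^i$ be the number of observations of $\tilde\omega_i$. The Kullback–Leibler divergence between the two laws of the output is at most

$$\sum_iE[N^i]\,\mathrm{KL}(P_i,P_i'),\tag{6.1}$$

where the expectation refers to the first instance.

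**Theorem 6.1.** *Let $n,L\ge1$, $0<\epsilon\le10^{-6}\sigma$ and $0<\alpha\le1/10$. Suppose a method returns an $\epsilon$-solution with probability at least $1-\alpha$ on every feasible instance satisfying A1–A3 with $M=\sigma$. Then on some such instance its expected number of observations is at least*

$$c_0\Big[L\frac{\sigma^2}{\epsilon^2}\ln\frac1\alpha+n\frac\sigma\epsilon\Big],$$

*where $c_0>0$ is an absolute constant.*

**Proof.** It suffices to prove the two terms separately.

For the first term, let $X=[0,\sigma]^n$, $F_0(x)=x_1$, $Q_i(x,\omega)=\omega-x_1$ and $b_i=0$. This recourse function arises from $W_i=q_i=(1,-1)$. Let each $\tilde\omega_i$ be normal with mean zero and variance $\sigma^2$. An $\epsilon$-solution then has $x_1\le\epsilon$.

If the mean of one $\tilde\omega_i$ is raised to $3\epsilon$, an $\epsilon$-solution has $x_1\ge2\epsilon$. By (6.1),

$$E[N^i]\,\frac{9\epsilon^2}{2\sigma^2}\ge(1-2\alpha)\ln\frac{1-\alpha}\alpha\ge\frac12\ln\frac1\alpha.$$

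Summing over $i$ gives the first term.

For the second term, the Appendix constructs instances indexed by $\theta\in\{-1,1\}^n$ with two properties.

(i) Every $\epsilon$-solution has $\theta_jx_j\le0$ for at most $n/10$ indices $j$.

(ii) Reversing one $\theta_j$ gives a divergence of at most $d=O(\epsilon/(n\sigma))$ per observation.

Let $\bar N$ be the largest expected number of observations over these instances. By (6.1) and Pinsker's inequality, the output laws for neighboring $\theta$ are within $\sqrt{\bar Nd/2}$ in total variation. Averaged over $\theta$ and $j$, the probability that $\theta_jx_j\le0$ is therefore at least $\frac12(1-\sqrt{\bar Nd/2})$. By (i), this average is at most $1/10+\alpha\le1/5$. Hence $\bar N\ge18/(25d)$. ∎

For $M=\sigma$, Theorems 4.1 and 6.1 agree up to logarithmic factors for all $n$ and $L$. For $M>\sigma$, they agree in the same sense whenever $n\le\sigma^2/\epsilon^2$ or $L\le\sigma/\epsilon$. When $\alpha\le1/L$, the coefficients of $\epsilon^{-2}$ agree up to an absolute constant. The case $L=1$ of Theorem 6.1, with trivial constraints added, shows that Theorem 4.2 is also optimal up to logarithmic factors when $M\ge\sigma$.

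Log-concavity cannot simply be deleted, as a classical type of example [25] shows. Let $X=[-1,1]^n$, with zero objective and the single recourse function

$$Q_1(x,\omega)=n^{-1/2}\sum_j|\omega_j-x_j|.$$

Let the components of $\tilde\omega$ be independent signs with means $\delta\theta_j$, where $\delta=10\epsilon/\sqrt n\le\frac12$. Then $\sigma_0\le1$. With $b_1=\sqrt n(1-\delta)$, we have

$$F_1(x)-b_1=\delta n^{-1/2}\sum_j(1-\theta_jx_j).$$

Property (i) holds, and (ii) holds with $d=3\delta^2$. The preceding argument then shows that order $n/\epsilon^2$ observations are necessary.

## 7. CONCLUSIONS AND EXTENSIONS

For log-concave right-hand sides, the multiple-constraint model proposed in [1] can be solved at a cost whose leading term is that of estimating its constraints at one point. The number of first-stage variables multiplies only $1/\epsilon$, and the size of the first-stage region enters only through logarithms. Limits on downside risk, $E[\max\{0,Q_i-t_i\}]\le b_i$, are covered as well. Their integrands are again maxima of finitely many affine functions satisfying the bounds in A2 and A3, which is all that the proofs use.

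The results have several limits. The constants are large, the algorithm has not been tested computationally, and the cost of computing centers is not included in (4.7). We do not know whether the term $nL$, which is present even without noise, is necessary when $M$ is much larger than $\sigma$. Discrete distributions, including the one in problem CEP1rc of [1], fall outside A2. The lower bounds do not apply to methods that are given the distributions. Finally, our method uses no penalty parameter, and the case left open in [1] for the penalty algorithm is not addressed.

## APPENDIX. DESCRIPTION OF THE CAPACITY PROBLEM

By scaling $q_1$ and $b_1$, we may take $\sigma=2$. Put $\delta=\sqrt{22000\,\epsilon}\le\frac12$. The objective is zero, and all constraints except the first are trivial.

There are $n$ pairs of facilities, indexed by $(j,s)$ with $s=\pm1$. Facility $(j,s)$ has capacity $1+sx_j$ and demand $w_{js}$, where $x\in X=[-\frac12,\frac12]^n$. The recourse cost is the largest shortage:

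$$Q_1=\min\{y_0:\ y_0-y_{js}=w_{js}-1-sx_j,\ y\ge0\}=\max\Big\{0,\ \max_{j,s}(w_{js}-1-sx_j)\Big\}.$$

The dual vertices are zero and the unit vectors, so A1 and A3 hold with $M=2$.

For $\kappa\in\{0,\delta\}$, define the log-concave density

$$f_\kappa(w)=\frac{\exp(-w-\max\{0,w-\kappa\})}{2n-e^{-\kappa}/2},\qquad w\ge-\ln(2n).$$

The demands are independent. Demand $w_{js}$ has density $f_\delta$ if $s=\theta_j$, and $f_0$ otherwise.

Both hazard rates are at least one. Each demand is thus a 1-Lipschitz image of a standard exponential variable, whose Poincaré constant is 4. The Poincaré inequality passes to products, so A2 holds with $\xi=w/2$ and $\sigma=2$.

**Verification of (i).** For $w\ge\kappa$, the upper tail of $f_\kappa$ is $A_\kappa e^{-2w}$, where $A_\kappa=e^\kappa/(4n-e^{-\kappa})$. Set

$$\gamma=\tfrac12\ln(A_\delta/A_0)\in[\delta/3,\delta/2],\qquad p(r)=\sqrt{A_0A_\delta}\,e^{-2-2r},\qquad\zeta_j=\theta_j\gamma-2x_j.$$

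For $r\ge0$, the shortage at $(j,s)$ exceeds $r$ with probability $p(r)e^{s\zeta_j}$. Therefore

$$F_1(x)=\int_0^\infty\Big[1-(1-p)^{2n}\prod_j(1-e_j)\Big]dr,\qquad e_j=\frac{2p(\cosh\zeta_j-1)}{(1-p)^2}\in[p\zeta_j^2,\,1].$$

The minimum is attained at $x=\gamma\theta/2$, and its value does not depend on $\theta$. We take this value as $b_1$.

Suppose $\theta_jx_j\le0$ for $k$ indices. Then $\sum_j\zeta_j^2\ge k\gamma^2$. Since $2np\le\frac12$, we have $(1-p)^{2n}\ge\frac12$ and

$$1-\prod_j(1-e_j)\ge1-e^{-pk\gamma^2}\ge\tfrac12pk\gamma^2.$$

Also $\int_0^\infty p\,dr\ge e^{-2}/(8n)$. Hence

$$F_1(x)-b_1\ge\frac{k\gamma^2}{32e^2n}\ge\frac{k\delta^2}{2200\,n}=\frac{10k}n\,\epsilon.$$

An $\epsilon$-solution therefore has $k\le n/10$.

**Verification of (ii).** Let $\chi(w)=\min\{\max\{w,0\},\delta\}$. Then $\ln(f_\delta/f_0)$ equals $\chi$ plus a constant, and $f_\delta\le e^\delta f_0$. Reversing $\theta_j$ exchanges two densities, so the divergence per observation is

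$$\int\chi\,(f_\delta-f_0)\,dw\le(e^\delta-1)\,\delta A_0\le\frac{\delta^2}n=\frac{22000\,\epsilon}n.$$
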